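\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}

\title{Lossless reductions between compressed sensing guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em compressed sensing} scheme reconstructs a signal from linear measurements, with error controlled by the distance from the signal to the $k$-sparse vectors. Morgan and Nelson showed that an $\ell_p/\ell_q$ guarantee implies an $\ell_r/\ell_s$ guarantee whenever $p\ge r\ge s$ and $q\ge s$. Their reduction halves the sparsity, and it cannot preserve an approximation factor of $1+\eps$. We remove both losses for uniform schemes without changing the matrix. We preserve the sparsity using $O(\log\log k)$ black-box calls to the given decoder, and with $O(1/\eps)$ further calls we turn a $(1+\eps)$-approximate $\ell_q/\ell_q$ scheme into a $(1+O(\eps))$-approximate $\ell_s/\ell_s$ scheme. Both numbers of calls are optimal. For nonuniform schemes we show that, in general, neither loss can be removed without changing the matrix.
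\end{abstract}

\section{Introduction}

In {\em compressed sensing} \cite{CT05,Don06} a signal $x\in\R^n$ is observed through $y=\Phi x$, where $\Phi\in\R^{m\times n}$. A decoder $\cR$ must then approximate $x$ about as well as a $k$-sparse vector can. Write $\sigma_k(x)_q=\min_{\|z\|_0\le k}\|x-z\|_q$. We call $(\Phi,\cR)$ a {\em $(p,q,k,C)$-scheme} if every $x\in\R^n$ satisfies the $\ell_p/\ell_q$ guarantee
\begin{equation}\label{eq:guarantee}
\|x-\cR(\Phi x)\|_p\le C\,k^{\frac1p-\frac1q}\,\sigma_k(x)_q .
\end{equation}
Throughout, $1\le k<n$ and all exponents are fixed numbers in $(0,\infty)$.

If decoding time is ignored, such guarantees can be compared through the kernel of $\Phi$, by the null space characterization of \cite{CDD09}. This gives implications at equal sparsity; see \cite[Chapter 11]{FR13} and \cite[Section 3]{MNP+25}, and see \cite{GN07} for the monotonicity of null space constants in the exponent. The decoders obtained this way solve nonconvex problems, and they do not inherit the efficiency of the original decoder.

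The general efficient reduction is due to Morgan and Nelson \cite{MN16}. For $p\ge r\ge s$ and $q\ge s$, they turn a $(p,q,2k,C')$-scheme into an $(r,s,k,C)$-scheme by thresholding its output. They point out two losses. The sparsity drops from $2k$ to $k$, which they avoid only for $q=r=s\le1$. Also, $C$ exceeds $C'$ by a constant factor, so a $(1+\eps)$-approximation does not yield a $(1+O(\eps))$-approximation. We know of no later black-box reduction that avoids either loss when $s<q$.

We remove both by calling the given decoder $\cR'$ more than once. A {\em call} on a known vector $u$ returns
$$\cQ(u)=u+\cR'(y-\Phi u).$$
A {\em reduction} is a deterministic procedure that accesses $y$, $\Phi$ and $\cR'$ only through adaptively chosen calls. In particular it leaves the matrix unchanged. Our main theorem is the following, where $\log\log k$ is read as being at least $1$.

\begin{theorem}\label{thm:main}
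Let $p\ge r\ge s>0$ and $q\ge s$.
\begin{enumerate}
\item[(a)] A reduction with $O(\log\log k)$ calls turns every $(p,q,k,C')$-scheme into an $(r,s,k,C)$-scheme, where $C$ depends only on $C'$ and the exponents.
\item[(b)] For $0<\eps\le1$, a reduction with $O(\log\log k+1/\eps)$ calls turns every $(q,q,k,1+\eps)$-scheme into an $(s,s,k,1+O(\eps))$-scheme.
\item[(c)] If $s<q$, both numbers of calls are optimal up to constant factors. This holds in (a) when $n\ge3k$, and in (b) when $k\eps^2$ and $n\eps/k$ exceed a sufficiently large constant.
\end{enumerate}
\end{theorem}

For $p\ge q>s$ we determine the whole tradeoff behind (a). With $t$ calls, the best achievable value of $\max\{C,1\}$ is
$$\Theta\big(k^{\frac1s(1-\frac sq)^t}\big)$$
(Theorems~\ref{thm:tradeoff} and~\ref{thm:lb1}). Thus a constant factor takes $\log\log k/\log\frac{q}{q-s}\pm O(1)$ calls, whereas any one-call reduction from $\ell_1/\ell_1$ to $\ell_{1/2}/\ell_{1/2}$ at equal sparsity loses a factor $\Omega(k)$.

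The reductions are short. For (a) we repeatedly subtract the $k$ largest entries of the current estimate and decode what remains. This iteration can diverge, so a final test chooses between the first and last estimates. For (b) we also iterate $\cQ$ without thresholding and take coordinatewise medians. Decoding a residual is a familiar step in sparse recovery \cite{IR08,BD09,GLPS10}, as is taking medians \cite{CCF04}. Those analyses use the structure of a particular matrix, while here only \eqref{eq:guarantee} is available.

Besides one multiplication by $\Phi$ per call, the reductions only add vectors, compute norms and select order statistics. If $\cR'$ has $\nu$-sparse outputs, all estimates have $O(\nu+k)$ nonzero entries in (a) and $O((\nu+k)/\eps)$ in (b). So fast decoders stay fast. For example, fix constants $a,b>0$ and suppose $k\le n^{1-a}$ and $\eps\le(\log k/\log n)^b$. Then \cite{GLPS17} gives a $(1,1,k,1+\eps)$-scheme with $m\lesssim\eps^{-2}k\log(n/k)$ and decoding time $\mathrm{poly}(k,\log n,1/\eps)$. Theorem~\ref{thm:main}(b) yields the following.

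\begin{corollary}
For every $0<s<1$, these same matrices admit an $(s,s,k,1+O(\eps))$ decoder that runs in time $\mathrm{poly}(k,\log n,1/\eps)$, given access to their columns.
\end{corollary}

For $p\ge q$, the range of exponents in (a) cannot be enlarged (Section~\ref{sec:range}).

\subsection{Nonuniform guarantees}

The schemes above are {\em uniform}. In a {\em nonuniform} scheme the pair $(\Phi,\cR)$ is random, and each fixed $x$ satisfies \eqref{eq:guarantee} except with some failure probability $\delta$. Our reductions apply to nonuniform schemes if each call uses an independent copy of the scheme. This multiplies both $m$ and $\delta$ by the number of calls.

The reduction of \cite{MN16} needs no extra copies. The next theorem shows that, without extra measurements, neither of its losses can be eliminated, even by a decoder with unlimited time and full knowledge of $\Phi$ and $y$.

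\begin{theorem}\label{thm:nonuniform}
\leavevmode
\begin{enumerate}
\item[(a)] Let $p\ge r\ge s$ and $q>s$, and fix $C',\delta>0$. For $1\le j\le k$, one call turns a nonuniform $(p,q,k+j,C')$-scheme into a nonuniform $(r,s,k,C)$-scheme with $C\lesssim(k/j)^{1/s-1/q}$.

Conversely, for all large $k$ there are $j\simeq k^{(q+2)/(2q+2)}$ and a nonuniform $(p,q,k+j,C')$-scheme with failure probability $\delta$ such that every $(r,s,k,C)$ decoder for its matrix with failure probability at most $1/2$ has $C\gtrsim(k/j)^{1/s-1/q}=k^{\Omega(1)}$.
\item[(b)] For $s\le1$ and every integer $L\ge1$ there is $c>0$ such that the following holds for all large $k$. Some nonuniform $(2,2,Lk,1)$-scheme with failure probability $o(1)$ has a matrix that admits no $(s,s,k,1+c)$ decoder with failure probability at most $c$.
\end{enumerate}
\end{theorem}

Both counterexamples have $m\simeq n$. They rule out a general nonuniform theorem, but not results for particular distributions of matrices.

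\section{Main result}\label{sec:main}

For $S\subseteq[n]$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The vector $H_j(v)$ keeps the $j$ entries of $v$ of largest magnitude, with ties broken by index, and $H_j(v)=v$ if $j\ge n$. Hidden constants in this section depend only on the exponents and $C'$. We use the standard inequalities
$$\|v\|_b\le\|v\|_a\le\|v\|_0^{\frac1a-\frac1b}\|v\|_b\qquad(0<a\le b),$$
and the fact that $\|u-v\|_a^{\min\{1,a\}}$ is a metric. Applying \eqref{eq:guarantee} to $x-u$ gives the only property of calls that we need:
\begin{equation}\label{eq:call}
\|x-\cQ(u)\|_p\le C'k^{\frac1p-\frac1q}\sigma_k(x-u)_q .
\end{equation}

We begin with forms of two standard tools, Stechkin's inequality and the stability of thresholding.

\begin{fact}\label{fact:tail}
For $0<a\le b$ and integers $\kappa,j\ge0$, we have $\sigma_{\kappa+j}(v)_b\le(j+1)^{\frac1b-\frac1a}\sigma_\kappa(v)_a$.
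\end{fact}
\begin{proof}
Every entry outside the largest $\kappa+j$ has magnitude at most $M=(j+1)^{-1/a}\sigma_\kappa(v)_a$. Hence $\sigma_{\kappa+j}(v)_b^b\le M^{b-a}\sigma_\kappa(v)_a^a$.
\end{proof}

\begin{lemma}\label{lem:threshold}
For each $a>0$ there is $c_a$ such that, for all $x,w\in\R^n$ and $j\ge1$,
\begin{align*}
\|x-H_j(w)\|_a^a&\le2\sigma_j(x)_a^a+c_a\|H_j(x-w)\|_a^a,\\
\|x-H_{2j}(w)\|_a^a&\le\sigma_j(x)_a^a+c_a\|H_j(x-w)\|_a^a.
\end{align*}
\end{lemma}
\begin{proof}
Pad with zeros so that $n\ge2j$, and put $e=x-w$. Let $S$ index the $j$ largest entries of $x$, and let $T$ index the $j$ or $2j$ entries of $w$ that are kept. Then
\begin{equation}\label{eq:swap}
\|x-w_T\|_a^a=\sigma_j(x)_a^a+\|e_T\|_a^a+\|x_{S\setminus T}\|_a^a-\|x_{T\setminus S}\|_a^a .
\end{equation}
If $i\in S\setminus T$ and $l\in T\setminus S$, then $|w_i|\le|w_l|$, so
\begin{equation}\label{eq:pair}
|x_i|\le|x_l|+|e_i|+|e_l| .
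\end{equation}
Therefore $|x_i|^a\le2|x_l|^a+c(|e_i|^a+|e_l|^a)$ for some $c=c(a)$.

If $|T|=j$, match $S\setminus T$ with $T\setminus S$ and sum over the pairs. The last two terms of \eqref{eq:swap} total at most $\|x_{T\setminus S}\|_a^a+c\|e_{S\cup T}\|_a^a$, and $\|x_{T\setminus S}\|_a\le\sigma_j(x)_a$.

If $|T|=2j$, then $|T\setminus S|\ge2|S\setminus T|$. Give each $i\in S\setminus T$ two partners of its own, and average its two inequalities before summing. Now the last two terms total at most $c\|e_{S\cup T}\|_a^a$.

In both cases $|S\cup T|\le3j$, so $c_a=3(1+c)$ works.
\end{proof}

The second inequality with $j=2k$, together with Fact~\ref{fact:tail}, shows that for $p\ge r\ge s$
\begin{equation}\label{eq:round}
\|x-H_{4k}(w)\|_r\lesssim k^{\frac1r-\frac1s}\sigma_k(x)_s+k^{\frac1r-\frac1p}\|x-w\|_p .
\end{equation}
This is essentially the argument of \cite{MN16}. It reduces Theorem~\ref{thm:main}(a) to finding $w$ with $\|x-w\|_p\lesssim k^{1/p-1/s}\sigma_k(x)_s$. One call does not find such a $w$ when the tail of $x$ is concentrated on far fewer than $k$ coordinates. The next lemma handles this by making room for those coordinates: once an entry of $x$ has been subtracted accurately, it need not count toward the sparsity.

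Assume $s<q$, $s\le p$ and $\sigma_k(x)_s>0$. Define
$$\lambda=k^{-1/s}\sigma_k(x)_s,\qquad \eta(w)=\frac{\|x-w\|_p}{k^{1/p}\lambda},\qquad w^+=\cQ(H_k(w)).$$
Let $\mu\lambda$ be the $(k+1)$st largest magnitude of an entry of $x$, so that $0<\mu\le k^{1/s}$.

\begin{lemma}\label{lem:refine}
Every $w$ satisfies $\eta(w^+)\lesssim1+\eta(w)$. If moreover $(3/\mu)^s+(3\eta(w)/\mu)^p\le\beta\le1/4$, then
\begin{equation}\label{eq:refine}
\eta(w^+)\lesssim\beta^{\frac1q}\eta(w)+\beta^{\frac1q-\frac1s}.
\end{equation}
\end{lemma}
\begin{proof}
Write $z=H_k(w)$, $e=x-w$ and $\eta=\eta(w)$. By \eqref{eq:call}, $\eta(w^+)\le C'\sigma_k(x-z)_q/(k^{1/q}\lambda)$. Fact~\ref{fact:tail} and Lemma~\ref{lem:threshold} give the first claim, since
$$\sigma_k(x-z)_q\le k^{\frac1q-\frac1s}\|x-z\|_s\lesssim k^{\frac1q-\frac1s}\big(\sigma_k(x)_s+\|H_k(e)\|_s\big)\le k^{\frac1q}\lambda(1+\eta).$$

For the second, let $S$ and $T$ index the $k$ largest entries of $x$ and of $w$, and match $S\setminus T$ with $T\setminus S$. In each pair $(i,l)$ we have $|x_i|\ge\mu\lambda$, so some term on the right of \eqref{eq:pair} is at least $\mu\lambda/3$. At most $k(3/\mu)^s$ indices $l\notin S$ have $|x_l|\ge\mu\lambda/3$, and at most $k(3\eta/\mu)^p$ entries of $e$ are that large. Hence $|T\setminus S|\le j:=\lfloor\beta k\rfloor$.

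Let $U$ consist of $T$ and the indices of the $k+j$ largest entries of $x$, so $|U|\le k+2j$. Let $D$ consist of the $2j$ indices of $T$ on which $|e_i|$ is smallest. Since $|T\setminus D|\ge k/2$, each $i\in D$ has $|e_i|\le(2/k)^{1/p}\|e\|_p=2^{1/p}\lambda\eta$. Thus
\begin{align*}
\sigma_k(x-z)_q^q&\le\|e_D\|_q^q+\|x_{[n]\setminus U}\|_q^q&&(|U\setminus D|\le k)\\
&\le2\beta k\,(2^{1/p}\lambda\eta)^q+\sigma_{k+j}(x)_q^q\\
&\le k\lambda^q\big(2^{1+q/p}\beta\eta^q+\beta^{1-q/s}\big)&&(\text{Fact~\ref{fact:tail} and }j+1\ge\beta k),
\end{align*}
which proves \eqref{eq:refine}.
\end{proof}

\begin{theorem}\label{thm:tradeoff}
Let $p\ge r\ge s$ and $q>s$. Put $\alpha=s\min\{1,p/q\}$ and $\gamma=1-\alpha/q\in(0,1)$. For every $t\ge1$, a reduction with $t$ calls turns every $(p,q,k,C')$-scheme into an $(r,s,k,C)$-scheme with $C\lesssim k^{\gamma^t/s}$.
\end{theorem}
\begin{proof}
Let $\bar p=\min\{1,p\}$ and $d(u,v)=\|u-v\|_p^{\bar p}$. The reduction computes $w_1=\cQ(0)$ and $w_{i+1}=\cQ(H_k(w_i))$ for $1\le i<t$. It sets
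$$w=\begin{cases}w_t&\text{if $t\ge2$ and }d(w_t,w_1)\le2\,d(w_2,w_1),\\ w_1&\text{otherwise,}\end{cases}$$
and outputs $H_{4k}(w)$.

If $x$ is $k$-sparse, every $w_i$ equals $x$. Otherwise, by \eqref{eq:round}, it suffices to show $\eta(w)\lesssim k^{\gamma^t/s}$. Write $\eta_i=\eta(w_i)$. From $\sigma_k(x)_q^q\le(\mu\lambda)^{q-s}k\lambda^s$ we get
\begin{equation}\label{eq:first}
\eta_1\le C'\mu^{1-s/q}.
\end{equation}
Since $\mu\le k^{1/s}$ and $1-s/q\le\gamma$, this settles $t=1$. Assume $t\ge2$.

Let $A$ be twice the constant hidden in \eqref{eq:refine}, and let $\rho=3^{-1/\bar p}$. Fix a constant $B\ge\max\{C',4^{1/\alpha}\}$ with $AB^{\gamma-1}\le\rho$, and put $\bar E=B\mu^{1-s/q}$. There is a constant $\mu_0\ge1$ such that
\begin{equation}\label{eq:mu}
\bar E^{\alpha}\big((3/\mu)^s+(3\bar E/\mu)^p\big)\le1\qquad\text{whenever }\mu\ge\mu_0 .
\end{equation}
Indeed, the exponents of $\mu$ in the two terms are $\alpha(1-s/q)-s$ and $\alpha-sp/q-\alpha s/q$, and both are negative.

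First suppose $\mu<\mu_0$. Then $\eta_1\lesssim1$ by \eqref{eq:first}, and $\eta_2\lesssim1$ by Lemma~\ref{lem:refine}. Either outcome of the test has $d(w,w_1)\le2d(w_2,w_1)$, so the triangle inequality gives $\eta(w)\lesssim1$.

Now suppose $\mu\ge\mu_0$. If $B\le E\le\bar E$ and $\eta(v)\le E$, then \eqref{eq:mu} lets us apply \eqref{eq:refine} to $v$ with $\beta=E^{-\alpha}$. As $\alpha\le s$, we obtain
\begin{equation}\label{eq:contract}
\eta(v^+)\le\tfrac A2\big(E^{1-\alpha/q}+E^{\alpha/s-\alpha/q}\big)\le AE^\gamma\le\rho B(E/B)^\gamma\le\rho E .
\end{equation}
Induction from \eqref{eq:first} gives $\eta_i\le B\mu^{(1-s/q)\gamma^{i-1}}\le Bk^{\gamma^i/s}$. So $w_t$ is accurate enough, and if $\eta_1\le B$ then so is $w_1$.

It remains to check that the test selects $w_t$ when $\eta_1>B$. In that case, repeated use of \eqref{eq:contract} with $E=\eta_1$ gives $d(x,w_i)\le d(x,w_1)/3$ for all $i\ge2$. Hence
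$$d(w_t,w_1)\le\tfrac43\,d(x,w_1)\le2\,d(w_2,w_1).\qedhere$$
\end{proof}

We turn to approximation factors near $1$. A call on $u$ now decreases the error by about the weight of the $k$ largest entries of $x-u$, while the factor $1+\eps$ increases it only slightly. Over many calls those entries must therefore be light on average.

\begin{lemma}\label{lem:median}
Let $(\Phi,\cR')$ be a $(q,q,k,1+\eps)$-scheme, and let $1\le t\le1/\eps$ be an integer. Given $u$, one can use $t$ calls to compute a vector $M_t(u)$ with
$$\|H_k(x-M_t(u))\|_q^q\le\frac{2\cdot3^q}{t}\,\|x-u\|_q^q .$$
\end{lemma}
\begin{proof}
Let $u_0=u$ and $u_{i+1}=\cQ(u_i)$, and let $M_t(u)$ be a coordinatewise median of $u_0,\dots,u_{t-1}$. Put $a_i=\|x-u_i\|_q^q$, $h_i=\|H_k(x-u_i)\|_q^q$ and $\kappa=(1+\eps)^q$. By \eqref{eq:call}, $a_{i+1}\le\kappa(a_i-h_i)$, that is,
$$\kappa^{-i}h_i\le\kappa^{-i}a_i-\kappa^{-i-1}a_{i+1}.$$
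Summing gives $\sum_{i<t}h_i\le\kappa^ta_0\le3^qa_0$.

In each coordinate, at least half of $u_0,\dots,u_{t-1}$ are at least as far from $x$ as the median is. So for every set $S$ of size $k$,
$$\|(x-M_t(u))_S\|_q^q\le\frac2t\sum_{i<t}\|(x-u_i)_S\|_q^q\le\frac2t\sum_{i<t}h_i.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
If $q=s$, part (a) follows from \eqref{eq:round} with $w=\cQ(0)$, and (b) is trivial. Let $q>s$. For (a), apply Theorem~\ref{thm:tradeoff} with the least $t\ge1$ such that $\gamma^t\log_2k\le1$.

For (b), put $\theta=q/s-1$, $G_i=(2^ik)^{-\theta}\sigma_k(x)_s^q$ and $L=\lceil2^{\theta+2}3^qc_q\rceil$. If $\eps>1/L$, part (a) suffices. Otherwise let $I\ge0$ be the largest integer with $L2^I\le1/\eps$. Part (a), with $p=r=q$ and $C'=2$, provides $z_0$ with $\|x-z_0\|_q^q\le AG_0$ for a constant $A\ge2^{\theta+2}$. The reduction computes
$$z_i=H_{2^ik}\big(M_{L2^i}(z_{i-1})\big)\quad(1\le i\le I),\qquad w=M_{L2^I}(z_I),$$
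and outputs $H_{2k}(w)$. This takes at most $3/\eps$ further calls.

We claim that $\|x-z_i\|_q^q\le AG_i$ for all $i\le I$. For $i\ge1$, Fact~\ref{fact:tail} gives $\sigma_{2^ik}(x)_q^q\le G_{i-1}$. Also $\|H_{2^ik}(v)\|_q^q\le2^i\|H_k(v)\|_q^q$ for every $v$. Hence
\begin{align*}
\|x-z_i\|_q^q&\le2G_{i-1}+c_q2^i\big\|H_k\big(x-M_{L2^i}(z_{i-1})\big)\big\|_q^q&&(\text{Lemma~\ref{lem:threshold}})\\
&\le\big(2+2\cdot3^qc_qA/L\big)G_{i-1}&&(\text{Lemma~\ref{lem:median} and induction})\\
&\le2^{-\theta}AG_{i-1}=AG_i .
\end{align*}
One more application of Lemma~\ref{lem:median} gives
$$\|H_k(x-w)\|_s^s\le k^{1-\frac sq}\|H_k(x-w)\|_q^s\lesssim k^{1-\frac sq}(2^{-I}G_I)^{\frac sq}=2^{-I}\sigma_k(x)_s^s\le2L\eps\,\sigma_k(x)_s^s .$$
By the second inequality of Lemma~\ref{lem:threshold}, $\|x-H_{2k}(w)\|_s^s\le(1+O(\eps))\sigma_k(x)_s^s$.
\end{proof}

\section{Lower bounds}

\subsection{The number of calls}

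We may assume that a $t$-call reduction makes exactly $t$ calls, on distinct vectors $u_1,\dots,u_t$. To defeat it, it is enough to exhibit a signal $x$ and answers $\cQ(u_i)$ that satisfy \eqref{eq:call} and lead to a bad output. Any such answers come from a valid scheme: take $\Phi$ to be the identity, let $\cR'(x-u_i)=\cQ(u_i)-u_i$, and let $\cR'(v)=v$ for all other $v$.

\begin{theorem}\label{thm:lb1}
Let $s<q$, $C'>0$ and $n\ge3k$. If a $t$-call reduction turns every $(p,q,k,C')$-scheme into an $(r,s,k,C)$-scheme, then $\max\{C,1\}\gtrsim k^{(1-s/q)^t/s}$, with a constant independent of $t$.
\end{theorem}
\begin{proof}
Put $\gamma=1-s/q$ and $M=4\max\{1,3^{1/p}/C'\}$. Given $E_0>0$, define $E_i$ by $E_i^\gamma=M2^{i/q}E_{i-1}$. Then
$$\gamma^t\log(2^{t/s}E_t)=\log E_0+\frac{t\gamma^t}{s}\log2+\sum_{i=1}^t\gamma^{i-1}\log(M2^{i/q})\le\log(c_0E_0)$$
for a constant $c_0$ independent of $t$. Choose $E_0=k^{\gamma^t/s}/c_0$. If $E_0<1$ there is nothing to prove. Otherwise $E_i\ge4E_{i-1}$ and $2^{-i}kE_i^{-s}\ge1$ for $1\le i\le t$. Set $j_i=\lceil2^{-i}kE_i^{-s}\rceil$, so that $\sum_ij_i\le\sum_ij_iE_i^s\le2k$. Choose disjoint sets $S,J_1,\dots,J_t$ of sizes $k,j_1,\dots,j_t$.

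The adversary maintains a box of possible signals. Initially the coordinates range over $[0,E_t]$ on $S$ and over $[0,E_i]$ on $J_i$, and they are zero elsewhere. Every $x$ in this box has $\sigma_k(x)_s^s\le2k$. When $i$ calls remain, the intervals on $S$ will have length $E_i$, those on $J_1,\dots,J_i$ will be unchanged, and all others will be points.

Suppose $i$ calls remain and the next is on $u$. For each $l\in S\cup J_i$, one of the two outer quarters of its interval is at distance at least $E_i/4$ from $u_l$. Shrink the interval to a part of that quarter, of length $E_{i-1}$ if $l\in S$ and of length zero if $l\in J_i$. Answer with any point of the new box. Every $x$ in the new box satisfies
$$\sigma_k(x-u)_q\ge\frac{j_i^{1/q}E_i}{4}\ge\frac{k^{1/q}ME_{i-1}}{4},\qquad\|x-\cQ(u)\|_p\le(3k)^{1/p}E_{i-1}.$$
So \eqref{eq:call} holds for all these $x$.

At the end the intervals on $S$ have length $E_0$. Some $x$ in the box therefore differs from the output by at least $E_0/2$ on every coordinate of $S$. This forces $E_0/2\le2^{1/s}C$.
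\end{proof}

For the second bound, the answers will reveal information that lowers the $\ell_q$ error but is of no help in $\ell_s$.

\begin{theorem}\label{thm:lb2}
For $s<q$ there is $c>0$ such that the following holds when $t\ge1$, $k\ge t^2/c$ and $n\ge tk/c$. If a $t$-call reduction turns every $(q,q,k,1)$-scheme into an $(s,s,k,C)$-scheme, then $C\ge1+c/t$.
\end{theorem}
\begin{proof}
We first choose a random variable $\xi\in[-2,2]$ such that $f_s(a)=\E|\xi-a|^s$ is minimized at $0$, while all minimizers of $f_q(a)=\E|\xi-a|^q$ are positive.
\begin{itemize}
\item If $s>1$, let $\xi$ take the values $-1,2$ with probabilities in ratio $2^{s-1}:1$. Both functions are convex, $f_s'(0)=0$ and $f_q'(0)<0$.
\item If $s\le1$, let $\xi$ take the values $0,1,2$ with probabilities in ratio $2^s:1:1$. The function $f_s$ is concave between these points and monotone outside $[0,2]$, and $f_s(0)=f_s(1)\le f_s(2)$. Also $f_q(1)<f_q(0)\le f_q(a)$ for $a\le0$.
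\end{itemize}
Let $a_1$ minimize $f_q$, and let $a_0$ minimize $g(a)=(f_q(a)+f_q(-a))/2$. Both lie in $[-2,2]$. Since $a_0$ and $-a_0$ cannot both minimize $f_q$, the gap $\Delta=g(a_0)-f_q(a_1)$ is positive. Put $B=\lceil(4^q+2)/\Delta\rceil$.

Take disjoint sets $S$ of size $k$ and $J_1,\dots,J_t$ of size $Bk$, and let $J=\bigcup_iJ_i$. With independent uniform signs $\tau_l$ and independent copies $\xi_l$ of $\xi$, let $x_l=\tau_l$ on $S$, $x_l=\tau_l\xi_l$ on $J$, and $x_l=0$ elsewhere. Answer the $i$th call with the vector $w$ that equals $\tau_la_1$ on $J_1\cup\dots\cup J_i$, equals $a_0$ on the rest of $J$, and is zero elsewhere.

Condition on the signs in $J_1,\dots,J_{i-1}$, which determine $u_i$. Let $u$ be $u_i$ with its entries clipped to $[-2,2]$. Clipping increases no coordinate's distance from $x$, so
$$\sigma_k(x-u_i)_q^q-\|x-w\|_q^q\ge\sum_{l\in J}\big(|x_l-u_l|^q-|x_l-w_l|^q\big)-(4^q+1)k .$$
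The $Btk$ summands are independent and bounded. By the choice of $a_0$ and $a_1$, their means are nonnegative, and at least $\Delta$ on $J_i$. So the right side has mean at least $k$. By Hoeffding's inequality, the answer violates \eqref{eq:call} with probability $\exp(-\Omega(k/t))$.

Next condition on all signs in $J$, which determine the output $z$. We may clip $z$ as well. Then
$$\|x-z\|_s^s-\|x_J\|_s^s\ge\sum_{l\in S}|\tau_l-z_l|^s+\sum_{l\in J}\big(|x_l-z_l|^s-|x_l|^s\big).$$
Terms of the first sum have mean at least $1/2$. Terms of the second have nonnegative mean, because $0$ minimizes $f_s$. So the right side is at least $k/4$, except with probability $\exp(-\Omega(k/t))$.

For small $c$, some $x$ avoids all $t+1$ bad events. As $\sigma_k(x)_s^s\le\|x_J\|_s^s\le2^sBtk$, it follows that $C^s\ge1+1/(2^{s+2}Bt)$.
\end{proof}

Theorem~\ref{thm:main}(c) follows. Theorem~\ref{thm:lb1} shows that a bounded $C$ requires $t\gtrsim\log\log k$. If $t\le1/\eps$, Theorem~\ref{thm:lb2} applies, and shows that $C=1+O(\eps)$ requires $t\gtrsim1/\eps$.

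\subsection{Nonuniform schemes}

The first counterexample has a one-dimensional kernel, so decoding amounts to estimating a location. Its decoder is a scale-free version of Huber's estimator \cite{Hub64}. That this estimator needs only a small fraction of accurate observations is known from regression with oblivious outliers \cite{DNS21}.

\begin{proof}[Proof of Theorem~\ref{thm:nonuniform}(a)]
For the upper bound, let $w=\cR'(y)$. When the scheme succeeds, Fact~\ref{fact:tail} gives $\|x-w\|_p\lesssim k^{1/p-1/q}j^{1/q-1/s}\sigma_k(x)_s$. Now apply \eqref{eq:round}.

For the converse, let $j=\lceil Mk^{(q+2)/(2q+2)}\rceil$ for a large constant $M$, and let $n=k+2j$. Note that $\sqrt k\ll j\ll k$. Choose $h\in\{\pm1\}^n$ uniformly, and let $\Phi$ have kernel $\R h$. Let $\psi$ denote clipping to $[-1,1]$, put $D=\delta^{-1/2}$, and define $F_\tau(v)=\sum_i\psi(h_iv_i/\tau)$. Call $v$ {\em balanced} if $|F_\tau(v)|\le D\sqrt n$ for all $\tau>0$. The decoder returns a balanced point of the line $x+\R h$ if there is one.

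For fixed $x$,
$$F_\tau(x)=\int_0^1\sum_{i:\,|x_i|>a\tau}h_i\,\mathrm{sign}(x_i)\,da .$$
Ordering the coordinates by decreasing $|x_i|$ makes every integrand a partial sum of a single random walk. By Kolmogorov's maximal inequality, $x$ is balanced with probability at least $1-\delta$.

Suppose $x$ is balanced. At least $j/2$ of its $j$ smallest entries have magnitude at most $b=(2/j)^{1/q}\sigma_{k+j}(x)_q$. Put $\theta=8D\sqrt n/j$, which is at most $1/2$ for large $k$. Let $\tau>2b$ and $\zeta\ge\theta\tau$. Passing from $x$ to $x+\zeta h$ decreases no term of $F_\tau$, and it increases at least $j/2$ terms by at least $\theta$. So $F_\tau(x+\zeta h)\ge3D\sqrt n$, and $x+\zeta h$ is not balanced. Negative $\zeta$ is symmetric. The decoder's $\ell_p$ error is therefore at most
$$2\theta b\,n^{1/p}\lesssim D\,\frac{k^{1/2+1/q}}{j^{1+1/q}}\,(k+j)^{\frac1p-\frac1q}\sigma_{k+j}(x)_q .$$
The fraction is at most $M^{-1-1/q}$. For large $M$ we thus have a nonuniform $(p,q,k+j,C')$-scheme.

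Now let $x$ be a standard Gaussian vector, and let $z$ be the output of any decoder. Given $h$ and $\Phi x$, we have $x=x^\perp+gh/\sqrt n$, where $x^\perp$ is known and $g$ is standard Gaussian. The values of $g$ for which $\|x-z\|_r\le c\,n^{1/r-1/2}$ form a set of diameter $O(c)$. For a small constant $c$, this set has probability at most $1/10$.

The number of $i$ with $|x_i|\le10j/n$ is binomial with mean at least $4j$, so it is at least $2j$ with probability $1-o(1)$. In that case $\sigma_k(x)_s\lesssim j^{1+1/s}/n$. A decoder with failure probability at most $1/2$ must therefore have
$$C\gtrsim k^{-1/2}(k/j)^{1+1/s}\simeq(k/j)^{1/s-1/q},$$
where we used $(k/j)^{1+1/q}\simeq k^{1/2}$.
\end{proof}

For the second counterexample we use a standard bound \cite{DS01}. If $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2\exp(-u^2/2)$.

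\begin{proof}[Proof of Theorem~\ref{thm:nonuniform}(b)]
Fix an integer $N$ that is large in terms of $L$. Let $K=Lk$, $n=N^4k$ and $m_0=N^3k$. The matrix $\Phi$ stacks two independent $m_0\times n$ standard Gaussian matrices $\Phi_1,\Phi_2$.

The decoder first finds a $K$-sparse $\hat x$ minimizing $\|\Phi_1(x-\hat x)\|_2$. Apply the singular value bound to each of the $\binom nK$ subspaces spanned by $x$ and $K$ coordinate vectors. With probability $1-o(1)$, the distortion of $\Phi_1$ on all of them is $1+O(\sqrt{L\log N/N^3})$, and so $\|x-\hat x\|_2^2\le(1+\frac1{2N})\sigma_K(x)_2^2$. The decoder then adds to $\hat x$ the projection of $x-\hat x$ onto the row space of $\Phi_2$. This is an independent, uniformly random subspace of dimension $n/N$. With probability $1-o(1)$, the squared error is thus multiplied by at most $1-\frac1{2N}$. This gives a nonuniform $(2,2,K,1)$-scheme.

For the lower bound, let $S=[k]$, $J=[n]\setminus S$ and $x_l=b_lg_l$. Here the $g_l$ are standard Gaussian, $b_l=1$ on $S$, and $b_l$ is Bernoulli with mean $1/4$ on $J$, all independently. For an estimator $z$, put $W=\|x-z\|_s^s-\|x_J\|_s^s$. We claim that $\E W\ge k/7$.

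Fix $l$, and condition on $\Phi$, the decoder's coins and all $b_i$ with $i\ne l$. Let $\phi$ be the $l$th column of $\Phi$, and let $\Psi$ consist of the other columns with $b_i=1$. Then $y$ is $x_l\phi$ plus independent Gaussian noise of covariance $\Psi\Psi^T$. With probability $1-o(1)$, we have $\Psi\Psi^T\succeq(n/9)I$ and $\|\phi\|_2^2\le3m_0$. In that case $\rho=\phi^T(\Psi\Psi^T)^{-1}\phi\le27/N$, and a sufficient statistic for $x_l$ is $Y=\sqrt\rho\,x_l+Z$, with $Z$ an independent standard Gaussian.

If $l\in S$, the posterior of $x_l$ is Gaussian with variance at least $1/2$. So $|x_l-z_l|\ge1/4$ with conditional probability at least $0.7$, and $\E|x_l-z_l|^s\ge1/6$.

If $l\in J$, the posterior odds of $b_l=1$ are at most $\frac13\exp(\rho Y^2/2)$, which is at most $1$ when $Y^2\le N/14$. The difference $|x_l-z_l|^s-|x_l|^s$ equals $|z_l|^s$ if $b_l=0$, and it is always at least $-|z_l|^s$ because $s\le1$. Its posterior mean is therefore nonnegative, outside an event of probability $\exp(-\Omega(N))+o(1)$. On that event we bound the difference below by $-|x_l|^s$ and use Cauchy--Schwarz. Summing over $l$ gives, for large $N$ and then large $k$,
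$$\E W\ge k/6-N^4k\big(\exp(-\Omega(N))+o(1)\big)\ge k/7 .$$

Suppose some $(s,s,k,1+c)$ decoder has failure probability at most $c\le1$. Replace its output $z$ by $0$ whenever $\|z\|_s^s>6n$. With probability at least $1-c-o(1)$, the decoder succeeds and $\|x\|_s^s\le2n$. Then no replacement occurs, and $W\le2cn$. In all cases $W\le\|x_S\|_s^s+6n$. Cauchy--Schwarz gives $\E W\le2cn+7n\sqrt{c+o(1)}$. This is less than $k/7$ if $c$ is small in terms of $N$, a contradiction.
\end{proof}

\subsection{The range of exponents}\label{sec:range}

Finally, let $p\ge q$. A routine use of the null space argument of \cite{CDD09} shows that each of $p\ge r$, $q\ge s$ and $r\ge s$ is necessary in Theorem~\ref{thm:main}(a), even if the given scheme has sparsity $K=Lk$ for a fixed integer $L$.

Let $\Phi$ have kernel $\R h$, where $\|h\|_p\lesssim K^{1/p-1/q}\sigma_{2K}(h)_q$. A point $z\in x+\R h$ minimizing $\sigma_K(z)_q$ satisfies $\sigma_{2K}(x-z)_q\lesssim\sigma_K(x)_q$, so returning it gives a $(p,q,K,O(1))$-scheme. On the other hand, an $(r,s,k,C)$ decoder maps $0$ to $0$, which forces $\|h\|_r\le Ck^{1/r-1/s}\sigma_k(h)_s$. The following vectors satisfy the first condition and force $C\to\infty$.
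\begin{itemize}
\item If $r>p$, take one entry $k^{1/p}$ and $3K$ ones, with $k\to\infty$.
\item If $s>q$, take $k$ ones and $N$ entries $(k/N)^{1/q}$, with $N\to\infty$.
\item If $r<s$, take $N$ ones, with $N\to\infty$.
\end{itemize}

\end{document}
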